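\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\relent}[2]{\mathrm{S}(#1\|#2)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{\textbf{A short proof of one shot quantum compression\\ to relative entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary construction and analysis of the following protocol.

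\medskip
\noindent $\mathcal P$: Alice has a classical description of a finite dimensional quantum state $\rho$, and Bob has a classical description of a state $\sigma$ on the same space. They agree on $\ve\in(0,1)$ and on an upper bound $r>0$ for the relative entropy $\relent{\rho}{\sigma}$. With the help of shared entanglement and one message of $\lceil r/\ve+2\log(1/\ve)\rceil$ bits from Alice, Bob produces a state whose fidelity with $\rho$ is at least $1-3\ve$.

\medskip
This implies the compression theorem of Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [2014], and replaces the factor $1/\ve^4$ in its communication cost by $1/\ve$. Their proof combines the quantum substate theorem, a perturbation argument and hashing. Ours uses one scalar inequality, one union bound and the concavity of fidelity.
\end{abstract}

\section{Introduction}

The relative entropy $\relent{\rho}{\sigma}$ measures how poor a guess $\sigma$ is for $\rho$. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao~\cite{AJMSY} showed that it also bounds the cost of correcting the guess, even for a sender who does not know what the guess is. The task is as follows.

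\bigskip
\noindent $\mathcal P$: Let $\rho,\sigma$ be states on a finite dimensional space, with $\supp(\rho)\subseteq\supp(\sigma)$. Alice's input is an eigen-decomposition of $\rho$, and Bob's is one of $\sigma$. An error parameter $\ve\in(0,1)$ and a number $r>0$ with $\relent{\rho}{\sigma}\le r$ are public. The parties share entanglement, Alice sends one classical message, and Bob must output a state $\tilde\rho$ close to $\rho$.

\bigskip
The main theorem of~\cite{AJMSY} (Theorem~3.1 there) achieves fidelity $\F(\rho,\tilde\rho)\ge1-5\ve$ with $O((\relent{\rho}{\sigma}+1)/\ve^4)$ bits, when both parties know $\relent{\rho}{\sigma}$. It extends a classical result of Braverman and Rao~\cite{BR}, and it leads to a direct sum theorem for entanglement assisted one-way communication.

We give a short proof that $\lceil r/\ve+2\log(1/\ve)\rceil$ bits suffice for fidelity $1-3\ve$. The choice $r=\relent{\rho}{\sigma}+1$ recovers their theorem in full, with the smaller cost $O((\relent{\rho}{\sigma}+1)/\ve)$.

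\subsection*{Our techniques}

We keep the rejection sampling tests of~\cite{BR,AJMSY}. The parties share many maximally entangled pairs, each with a random threshold $u$. Alice tests a pair with the projector onto the eigenvalues of $\rho$ that are at least $u$. Bob does the same with $\lambda\sigma$, for a large number $\lambda$. Alice's acceptance leaves $\rho$ on Bob's side. It must be shown that Bob is likely to accept that pair too, and that he can find it. We simplify both steps.

For the first step, the proof in~\cite{AJMSY} invokes the quantum substate theorem to replace $\rho$ by a nearby state that is dominated by a multiple of $\sigma$. It controls the eigenvectors of the new state, and then returns to $\rho$ through the Powers--St{\o}rmer and Fuchs--van de Graaf inequalities. The return trip causes the exponent~$4$. We observe that $\rho$ need not be replaced at all. If $a_i$ and $b_j$ are the eigenvalues of $\rho$ and $\sigma$, and $w_{ij}$ are the squared overlaps of their eigenvectors, then
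\begin{align*}
\Pr[\text{Bob rejects}\mid\text{Alice accepts}]&=\sum_{i,j}w_{ij}\max\{a_i-\lambda b_j,0\},\\
\relent{\rho}{\sigma}\ln2&=\sum_{i,j}w_{ij}\Big(a_i\ln\frac{a_i}{b_j}-a_i+b_j\Big).
\end{align*}
These two sums can be compared term by term.

For the second step, the protocol in~\cite{AJMSY} sends a block number and a list of random hash values. We let Alice search from the first pair forwards and send the index where she stops, modulo an integer $L$. Bob searches that residue class from the last pair \emph{backwards}. Until he arrives at her index he meets only pairs that she never touched, so a union bound suffices.

The one quantum inequality that we quote for the proof is the joint concavity of fidelity, which is also used in~\cite{AJMSY}. In particular the substate theorem is not an input. It comes out as a by-product (Remark~\ref{rem:substate}).

\subsection*{Related work}

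The case in which Alice also knows $\sigma$ is due to Jain, Radhakrishnan and Sen~\cite{JRS05}, and rests on their substate theorem~\cite{JRS09}. That theorem was given shorter proofs by Jain and Nayak~\cite{JN} and was sharpened by Regula, Lami and Datta~\cite{RLD}. Substituting these versions into~\cite{AJMSY} leaves the perturbation and hashing steps in place. For the task $\mathcal P$ itself, we know of no earlier proof other than that of~\cite{AJMSY}.

Several of our ingredients are known. The distributions $\{w_{ij}a_i\}$ and $\{w_{ij}b_j\}$ are those of Nussbaum and Szko{\l}a~\cite{NS}, and it is well known that their relative entropy is $\relent{\rho}{\sigma}$. Reducing integrals of spectral projectors to such a joint distribution goes back to Connes~\cite{Connes}. Sums of the form $\sum w_{ij}\min\{a_i,\lambda b_j\}$ already occur in~\cite[Claims~3.4 and~3.5, and Section~5]{AJMSY}, but are not compared with the relative entropy there. The comparison that we use is a classical bound on the hockey-stick divergence; Sason and Verd\'u~\cite{SV} give its sharp form. Sending part of an index and leaving the rest to the receiver's tests is the idea behind position-based decoding, which Anshu, Jain and Warsi~\cite{AJW} applied to the classical task. Our contribution is the direct analysis of $\mathcal P$ with these ingredients, together with the simpler search procedure.

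\subsection*{Organization}
Section~\ref{sec:prelim} fixes notation and records two facts. Section~\ref{sec:main} contains the protocol and the whole proof. Section~\ref{sec:conclusion} lists two questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection*{Information theory}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The logarithm $\log$ has base $2$, the logarithm $\ln$ has base $e$, and $0\log0=0$. A state is a positive semidefinite matrix of trace $1$. The relation $X\le Y$ means that $Y-X$ is positive semidefinite, and $X^{\mathsf T}$ is the transpose of $X$ in the standard basis.

\begin{definition}
We use two quantities.
\begin{enumerate}
\item \textbf{Fidelity.} For $X,Y\ge0$, let $\F(X,Y)\defeq\|\sqrt X\sqrt Y\|_1=\Tr\sqrt{\sqrt X\,Y\sqrt X}$.
\item \textbf{Relative entropy.} For states with $\supp(\rho)\subseteq\supp(\sigma)$, let $\relent{\rho}{\sigma}\defeq\Tr\rho\log\rho-\Tr\rho\log\sigma$.
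\end{enumerate}
\end{definition}

\begin{fact}[Joint concavity of fidelity, {\cite[Section~3.2]{Watrous}}]
\label{fact:concave}
For finitely many matrices $X_k,Y_k\ge0$,
\[
\F\Big(\sum_kX_k,\sum_kY_k\Big)\ge\sum_k\F(X_k,Y_k).
\]
In particular, $\F(X,Y')\ge\F(X,Y)$ whenever $Y'\ge Y\ge0$.
\end{fact}

\begin{fact}
\label{fact:sums}
Let $\rho=\sum_ia_i\ketbra{a_i}$ and $\sigma=\sum_jb_j\ketbra{b_j}$ be states, written in orthonormal eigenbases, with $\supp(\rho)\subseteq\supp(\sigma)$. Put $w_{ij}\defeq|\langle a_i|b_j\rangle|^2$. Then, summing over the pairs $(i,j)$ with $b_j>0$,
\[
\sum w_{ij}a_i=\sum w_{ij}b_j=1
\qquad\text{and}\qquad
\sum w_{ij}a_i\log\frac{a_i}{b_j}=\relent{\rho}{\sigma}.
\]
\end{fact}
\begin{proof}
Every row and column of $(w_{ij})$ sums to $1$, and the omitted pairs have $w_{ij}a_i=0$ by the support condition. This gives the first two equalities and $\sum w_{ij}a_i\log a_i=\Tr\rho\log\rho$. Expanding in the two bases gives $\Tr\rho\log\sigma=\sum w_{ij}a_i\log b_j$.
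\end{proof}

\subsection*{Communication model}

As in the protocol of~\cite{AJMSY}, the parties may share entanglement and randomness, and local computation is free. The shared resources may depend on the dimension and on the public parameters $r,\ve$, but not on $\rho$ or $\sigma$. Bob's output state is the average over the randomness and all measurement outcomes. We use real valued shared randomness for convenience. Remark~\ref{rem:finite} shows that one finite dimensional maximally entangled state can replace all the shared resources.

\section{The quantum compression protocol}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $N\ge1$ be an integer, $r>0$ and $\ve\in(0,1)$. There is an entanglement assisted one-way protocol with a message of $\lceil r/\ve+2\log(1/\ve)\rceil$ classical bits and the following guarantee. Suppose that Alice and Bob receive eigen-decompositions of states $\rho$ and $\sigma$ on $\mathbb C^N$ respectively, where $\supp(\rho)\subseteq\supp(\sigma)$ and $\relent{\rho}{\sigma}\le r$. Then Bob's output $\tilde\rho$ satisfies $\F(\rho,\tilde\rho)\ge1-3\ve$.
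\end{theorem}

\begin{proof}
Set
\[
\lambda\defeq2^{r/\ve},\qquad L\defeq\lceil\lambda/\ve^2\rceil,\qquad n\defeq\lceil N\ln(1/\ve)\rceil .
\]
Since $\ln x\le x-1$, we have $n\le N/\ve$. With the notation of Fact~\ref{fact:sums}, define for $u\in(0,1]$ the projectors
\[
P_u\defeq\sum_{i:\ a_i\ge u}\ketbra{a_i},
\qquad
Q_u\defeq\sum_{j:\ \lambda b_j\ge u}\ketbra{b_j}.
\]
Alice knows $P_u$ and Bob knows $Q_u$. Both are step functions of $u$, so every integral over $u$ below is a finite sum. Integrating the coefficient of each eigenvector gives
\begin{equation}
\label{eq:layers}
\int_0^1P_u\,du=\rho,
\qquad
\int_0^1Q_u\,du\le\lambda\sigma .
\end{equation}

\begin{mdframed}
\textbf{Input:} Alice has an eigen-decomposition of $\rho$, and Bob has one of $\sigma$.

\medskip\noindent
\textbf{Shared resources:} Independently for each index $t\in[n]$, the state $\frac1{\sqrt N}\sum_{k=1}^N\ket{k}\ket{k}$ in registers $A_tB_t$, and a uniformly random number $u_t\in(0,1]$.

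\begin{enumerate}
\item For $t=1,2,\dots,n$, Alice measures $A_t$ with the projectors $\{P_{u_t}^{\mathsf T},I-P_{u_t}^{\mathsf T}\}$, and \emph{accepts} $t$ on the first of these outcomes. She stops as soon as she accepts an index $m$, and sends $m\bmod L$. If she accepts no index, she sends $0$.
\item Bob goes through the indices $t\in[n]$ in the received residue class, in \emph{decreasing} order. He measures $B_t$ with the projectors $\{Q_{u_t},I-Q_{u_t}\}$, and \emph{accepts} $t$ on the first of these outcomes. He stops as soon as he accepts an index $t$, and outputs $B_t$. If he accepts no index, he outputs $\sigma$.
\end{enumerate}
\end{mdframed}

The message takes $\lceil\log L\rceil=\lceil r/\ve+2\log(1/\ve)\rceil$ bits.

Consider a single index with threshold $u$. Projecting Alice's half of the maximally entangled state with $P_u^{\mathsf T}$ leaves Bob's half in the sub-normalized state $P_u/N$. So by~\eqref{eq:layers} she accepts with probability $1/N$, and given that she does, the threshold and Bob's register are in the classical-quantum state $P_u\,du$. If Bob now measures, his accepting branch and its probability are
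\begin{equation}
\label{eq:omega}
\omega\defeq\int_0^1Q_uP_uQ_u\,du,
\qquad
q\defeq\Tr\omega=\int_0^1\Tr(P_uQ_u)\,du .
\end{equation}
The first claim says that $\omega$ is close to $\rho$.

\begin{claim}
\label{claim:close}
$\F(\rho,\omega)\ge q\ge1-\ve$.
\end{claim}
\begin{proof}
For projectors $P$ and $Q$ we have $\F(P,QPQ)=\Tr\sqrt{(PQP)^2}=\Tr(PQ)$. Hence Fact~\ref{fact:concave} and~\eqref{eq:layers} give $\F(\rho,\omega)\ge q$.

The pair $(i,j)$ contributes $w_{ij}$ to $\Tr(P_uQ_u)$ exactly when $u\le\min\{a_i,\lambda b_j\}$. Summing over the pairs with $b_j>0$, we get
\[
q=\sum w_{ij}\min\{a_i,\lambda b_j\}=1-\sum w_{ij}(a_i-\lambda b_j)_+ .
\]
For numbers $a\ge0$ and $b>0$,
\begin{equation}
\label{eq:scalar}
(a-\lambda b)_+\ln\lambda\ \le\ \int_b^a\ln\frac sb\,ds\ =\ a\ln\frac ab-a+b .
\end{equation}
Indeed, the integral is non-negative whether $a\ge b$ or $a<b$, and if $a>\lambda b$, then its part over $[\lambda b,a]$ is already at least the left side. Apply~\eqref{eq:scalar} to $(a_i,b_j)$ and sum with the weights $w_{ij}$. By Fact~\ref{fact:sums}, the result is $(1-q)\ln\lambda\le\relent{\rho}{\sigma}\ln2$. Thus $1-q\le r/\log\lambda=\ve$.
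\end{proof}

Let $G$ be the event that Alice accepts an index $m$ and that Bob's search arrives at $m$, that is, he accepts no larger index.

\begin{claim}
\label{claim:meet}
$\Pr[G]\ge1-2\ve$.
\end{claim}
\begin{proof}
Alice accepts no index with probability $(1-1/N)^n\le e^{-n/N}\le\ve$. Suppose that she stops at $m$. For each $t>m$, the register $B_t$ is still maximally mixed and $u_t$ is still uniform. By~\eqref{eq:layers}, Bob accepts such an index with probability at most $\frac1N\int_0^1\Tr Q_u\,du\le\lambda/N$. At most $n/L$ of these indices lie in his residue class, so he accepts one of them with probability at most $n\lambda/(LN)\le\ve$.
\end{proof}

Condition on $G$ and on the value of $m$. Apart from Alice's acceptance of $m$, this conditioning concerns only the other indices, which are independent of index $m$. So Bob's accepting branch at $m$ is the operator $\omega$ of~\eqref{eq:omega}. All other branches of the protocol add positive semidefinite terms to his output, and therefore $\tilde\rho\ge\Pr[G]\,\omega$. By Fact~\ref{fact:concave} and the two claims,
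\[
\F(\rho,\tilde\rho)\ \ge\ \sqrt{\Pr[G]}\;\F(\rho,\omega)\ \ge\ (1-2\ve)(1-\ve)\ =\ 1-3\ve+2\ve^2 .\qedhere
\]
\end{proof}

\begin{remark}[Finite resources]
\label{rem:finite}
Round each $u_t$ up to a multiple of $1/K$, for an integer $K$. This changes $P_{u_t}$ or $Q_{u_t}$ only if one of the $2N$ numbers $a_i,\lambda b_j$ lies in $[u_t,u_t+1/K)$. So, for all inputs, the measurements are unchanged except with probability at most $2nN/K$, and $\tilde\rho$ moves by at most $4nN/K$ in trace norm. Fidelity is uniformly continuous on pairs of states on $\mathbb C^N$. Hence for some $K$ depending only on $N$ and $\ve$, the loss is at most the spare term $2\ve^2$ above. The rounded thresholds can be obtained by measuring maximally entangled states of Schmidt rank $K$. Theorem~\ref{thm:main} therefore holds with a maximally entangled state of Schmidt rank $(NK)^n$ as the only shared resource.
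\end{remark}

The next two remarks are not needed for the theorem.

\begin{remark}[The substate theorem]
\label{rem:substate}
Since $Q_uP_uQ_u\le Q_u$, Equation~\eqref{eq:layers} gives $\omega\le\lambda\sigma$. By Claim~\ref{claim:close}, the state $\rho'=\omega/q$ satisfies
\[
\F(\rho,\rho')\ge\sqrt{1-\ve}
\qquad\text{and}\qquad
\rho'\le\frac{2^{r/\ve}}{1-\ve}\,\sigma .
\]
For $r=\relent{\rho}{\sigma}+1$ this implies the quantum substate theorem~\cite{JRS09,JN} in the form quoted in~\cite[Fact~2.8]{AJMSY}.
\end{remark}

\begin{remark}[The order $r/\ve$ is needed]
\label{rem:lower}
A standard kind of example shows this for large $r$. Let $0<\ve<1/4$ and $M\ge2$. For $x\in[M]$ put $\rho_x=(1-4\ve)\ketbra0+4\ve\ketbra x$, and let $\sigma$ be the average of these states. Then $\relent{\rho_x}{\sigma}=r$ for all $x$, where $r=4\ve\log M$. Suppose that a one-way protocol with a $c$-bit message reaches fidelity $1-\ve$ on every input $(\rho_x,\sigma)$.

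Let $\tau$ be Bob's part of the shared resources, and let $\Lambda_z$ be the channel he applies on message $z$. His sub-normalized states for the different messages sum to $\tau$, so each is at most $\tau$. Hence $\tilde\rho_x\le\sum_z\Lambda_z(\tau)$. The right side has trace $2^c$ and does not depend on $x$, so $\langle x|\tilde\rho_x|x\rangle\le2^c/M$ for some $x$. Measuring in the standard basis cannot decrease fidelity, and thus
\[
1-\ve\le\sqrt{1-4\ve}+\sqrt{4\ve\,2^c/M}\le1-2\ve+\sqrt{4\ve\,2^c/M}.
\]
It follows that $c\ge r/(4\ve)-\log(4/\ve)$.
\end{remark}

\section{Conclusion and open questions}
\label{sec:conclusion}

The compression theorem of~\cite{AJMSY} can be proved by analyzing rejection sampling on the given states themselves. The relative entropy enters only through the scalar inequality~\eqref{eq:scalar}, and searching in opposite directions removes the need for hashing. We leave two questions unanswered.

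\begin{enumerate}
\item Theorem~\ref{thm:main} and Remark~\ref{rem:lower} leave a constant factor between their leading terms. What is the best coefficient of $r/\ve$ for fidelity $1-\ve$, when $r$ is large?
\item The protocol uses about $N\ln(1/\ve)$ entangled pairs of Schmidt rank $N$, besides the thresholds. How little entanglement suffices for the same order of communication, when Alice does not know $\sigma$?
\end{enumerate}

\end{document}
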